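# Limits of polymatroid concepts for network flow problems

Claude

*Autonomous unpublished manuscript*

The greedy algorithm finds optimal cost flows in series-parallel networks, and for trees a polymatroid explains why. We ask how large a polymatroid must be to give the exact optimal value for all positive arc costs, if its ground set is arbitrary and its weights are arbitrary linear functions of the costs. For a family of series-parallel networks with polynomially many paths we determine the answer exactly. It is exponential, and nothing is smaller than a list of the extreme maximum flows. For a second family the size is exponential even in the number of paths.

## 1. Introduction

Let $G=(V,E)$ be an acyclic directed graph with source $s$ and sink $t$. Parallel arcs are allowed, and the word *edge* is reserved for polytopes. Each arc $e$ has a fixed nonnegative integer capacity $b_e$ and a variable positive cost $c_e$. Let $P$ be the set of paths from $s$ to $t$, and let $c_p$ be the total cost of the arcs of $p\in P$. We study

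$$\operatorname{opt}(c)=\max\Big\{\sum_{p\in P}c_px_p \;\Big|\; \sum_{p\ni e}x_p\le b_e \text{ for all } e\in E,\ \ x_p\ge 0 \text{ integer}\Big\}. \tag{1}$$

The feasible arc flows form an integral polytope $Q\subset\mathbb R^E$, and $\operatorname{opt}(c)=\max_{y\in Q}c\cdot y$.

A graph is *series-parallel* if it can be built from single arcs by series and parallel compositions. On these graphs, repeatedly saturating a most valuable available path solves (1); see Bein, Brucker and Tamir [3] and Bein and Brucker [1]. Hoffman [10] and Bein, Brucker and Hoffman [2] extended this to other objective functions and programs.

The classical reason for the success of a greedy algorithm is a *polymatroid* [5]. This is a polytope

$$F=\Big\{x\in\mathbb R^N \;\Big|\; x\ge0,\ \sum_{i\in S}x_i\le\rho(S)\text{ for all } S\subset\{1,\dots,N\}\Big\}$$

with $\rho$ nondecreasing, submodular and zero on the empty set. Bein and Brucker [1] observe that the path flows of a tree form a polymatroid, and they give a series-parallel network whose path flows do not. Their example leaves open whether a polymatroid in other variables lies behind the series-parallel case.

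We therefore define a *polymatroid explanation of size $N$* of a network to be a polymatroid $F\subset\mathbb R^N$, a real $N\times E$ matrix $A$ and a vector $a\in\mathbb R^E$ such that

$$\operatorname{opt}(c)=a\cdot c+\max_{x\in F}\,(Ac)\cdot x\qquad\text{for all } c>0. \tag{2}$$

Here $F$, $A$ and $a$ may depend in any way on the graph and the capacities, but not on $c$. For a tree, $A$ is the path-arc incidence matrix. Every network has a trivial explanation, in which $F$ is a simplex whose vertices correspond to the extreme flows.

Every edge of a polymatroid is parallel to a unit vector $e_i$ or to some $e_i-e_j$ (see [14]). Polytopes whose edges have these directions or the directions $e_i+e_j$ are called *bisubmodular*, and they also admit a greedy algorithm (see [4], [6]). If $F$ in (2) is such a polytope, we speak of a *bisubmodular explanation*.

We show that the trivial explanation can be the smallest one. Our networks consist of $k$ bundles of $2r+1$ parallel arcs in series, together with two further arcs. For $k=2$ there is an explanation of linear size. For all $k\ge3$ and $r\ge1$ the minimum size of a polymatroid explanation is exactly

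$$2\binom{2r+1}{r}^k-1,$$

and that of a bisubmodular explanation is exactly $\binom{2r+1}{r}^k$. We also show that the worst case over all series-parallel networks is $2^{\Theta(|P|)}$. In contrast, the difference of two polymatroid programs on $P$ suffices for every series-parallel network.

Other links between flows and polymatroids are known. By Megiddo [11], the flows on the arcs leaving the source form a polymatroid, which covers costs on those arcs only. Queyranne, Spieksma and Tardella [13] unify multi-index Monge transportation problems and submodular optimization. Their link is linear programming duality, with the costs supplying the submodular function, so it is not of the form (2). On the negative side, there are delta-matroids without an enveloping matroid (see Eur, Fink, Larson and Spink [6]). Like the example in [1], this excludes one prescribed projection.

The only earlier method we know that applies to arbitrary $A$ in our setting is to count edge directions, whose number cannot grow under projection (cf. Onn and Rothblum [12]). It cannot show $N>|P|$, because every edge of $Q$ is parallel to a path or to a difference of two paths. Lower bounds for extended formulations [15] do not help either, since $Q$ has only $2|E|$ inequalities. We do borrow the idea of a fooling set from that subject.

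Section 2 develops a lower bound method for arbitrary polytopes. Section 3 applies it to networks, and Section 4 treats differences of polymatroids.

## 2. Projections of polymatroids

Let $Q^*$ be the face of $Q$ consisting of the maximum flows. We first remove the restriction to positive costs.

**Lemma 1.** *If* (2) *holds for a polytope $F$, then $Q^*$ is an affine image of a face of $F$.*

**Proof.** Number the vertices of $G$ in topological order, and let $c^0_e$ be the number of the head of $e$ minus that of its tail. Then $c^0>0$ and all paths have the same cost. So $Q^*$ is the face of $Q$ on which $c^0$ is maximal.

Let $R=a+A^{T}F$, and let $R^*$ be the face of $R$ on which $c^0$ is maximal. For any $w\in\mathbb R^E$ and small $\lambda>0$ we have

$$\max_{y\in R}\,(c^0+\lambda w)\cdot y=\max_{y\in R}c^0\cdot y+\lambda\max_{y\in R^*}w\cdot y,$$

and likewise for $Q$ and $Q^*$. Since $c^0+\lambda w>0$, equation (2) shows that every $w$ has the same maximum on $R^*$ as on $Q^*$. Hence $R^*=Q^*$. The preimage of $R^*$ is a face of $F$. $\square$

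Now let $D$ be any polytope with more than one point. Call an objective $w$ *regular* if it has a unique minimizer $y^{\min}$ and a unique maximizer $y^{\max}$ on $D$. A real function $\varphi$ on the vertices of $D$ *follows* $w$ if

$$\varphi(y)\le\varphi(y')\quad\text{for all adjacent vertices } y,y' \text{ with } w\cdot y<w\cdot y', \tag{3}$$

$$\varphi(y^{\min})<\varphi(y^{\max}). \tag{4}$$

The idea of the next lemma is that, in a polymatroid, the coordinate of largest weight never decreases along an improving edge.

**Lemma 2.** *If $D$ is an affine image of a face of a polymatroid in $\mathbb R^N$, then there is a family of at most $N+1$ functions such that every regular objective is followed by one of them. If $D$ is an affine image of a face of a bisubmodular polytope in $\mathbb R^N$, the same holds with at most $2N$ functions.*

**Proof.** Denote the face by $F$ and the map by $\pi(x)=a+\sum_i x_i\ell_i$. We define a finite set $L$ of vectors and linear functions $m_\ell$, $\ell\in L$, with the following property.

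$(*)$ If $m_\ell$ strictly increases along an oriented edge of $F$, then there is an $\ell'\in L$ such that $m_{\ell'}$ strictly decreases along this edge and the change of $\pi$ is a positive multiple of $\ell-\ell'$.

*Case 1: polymatroids.* Put $\ell_0=0$, $x_0=-\sum_{i\ge1}x_i$ and

$$L=\{\ell_0,\dots,\ell_N\},\qquad m_\ell(x)=\sum_{i\ge0:\ \ell_i=\ell}x_i .$$

Along an edge, one of $x_0,\dots,x_N$ rises, another falls by the same amount, and the rest are constant. This gives $(*)$.

*Case 2: bisubmodular polytopes.* Put

$$L=\{\pm\ell_1,\dots,\pm\ell_N\}\setminus\{0\},\qquad m_\ell(x)=\sum_{i:\ \ell_i=\ell}x_i-\sum_{i:\ \ell_i=-\ell}x_i .$$

After positive scaling, an edge direction is a sum of one or two signed unit vectors. Let $\xi,\eta$ be their images under the linear part of $\pi$, with $\eta=0$ if there is only one. Then $\pi$ changes by $\xi+\eta$, and $m_\ell$ changes by

$$[\xi=\ell]+[\eta=\ell]-[\xi=-\ell]-[\eta=-\ell],$$

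where a bracket is 1 if its statement holds and 0 otherwise. If this is positive, we may assume $\xi=\ell$ and $\eta\ne-\ell$. Then $(*)$ holds with $\ell'=-\ell$ if $\eta=0$, and with $\ell'=-\eta$ otherwise.

The rest of the proof is the same in both cases. In $(*)$ we have $\ell'\neq\ell$, so each $m_\ell$ is constant on every edge on which $\pi$ is constant. The preimage of a vertex $y$ of $D$ is a face of $F$ with only such edges. Thus $m_\ell$ takes a single value on it, which we call $\varphi_\ell(y)$. The functions $\varphi_\ell$ form our family.

Let $w$ be regular. A small perturbation of $w$ preserves all strict inequalities between vertices of $D$, so we may assume that $w$ takes distinct values on $L$. Call $\ell$ *active* if $m_\ell$ is not constant on $F$. Active vectors exist, because $\pi$ is not constant and $\sum_\ell m_\ell(x)\ell$ equals $\pi(x)-a$ in Case 1 and twice this in Case 2. Choose the active $\ell$ with the largest $w\cdot\ell$.

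The vector $\ell'$ in $(*)$ is active. Hence $w\cdot\pi$ strictly increases along every edge along which $m_\ell$ strictly increases. Reversing the edge, we see that $m_\ell$ never decreases along an edge that improves $w\cdot\pi$.

Let $y,y'$ be as in (3). The preimage of the edge $[y,y']$ is a face of $F$. In this face a path of improving edges leads from a vertex over $y$ to a vertex over $y'$. Thus $\varphi_\ell(y)\le\varphi_\ell(y')$.

Similarly, every vertex $x$ of $F$ lies on an improving path that starts over $y^{\min}$ and ends over $y^{\max}$. Therefore

$$\varphi_\ell(y^{\min})\le m_\ell(x)\le\varphi_\ell(y^{\max}).$$

As $m_\ell$ is not constant, (4) follows. $\square$

To bound $N$ from below, it now suffices to find many regular objectives no two of which are followed by the same function.

## 3. Constructions excluding small polymatroids

Let $k\ge2$, $r\ge1$ and $n=2r+1$. The series-parallel network $G(k,r)$ is built as follows.

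(a) Compose in series $k$ bundles $B_1,\dots,B_k$, each consisting of $n$ parallel arcs of capacity 1.

(b) Compose the result in parallel with an arc $g$ of capacity 1.

(c) Compose the result in series with an arc of capacity $r+1$.

This network has $kn+2$ arcs and $n^k+1$ paths. Put $B=B_1\cup\dots\cup B_k$. A maximum flow has value $r+1$ and is determined by its restriction to $B$. These restrictions form the polytope

$$D=\big\{y\in[0,1]^B \;\big|\; r\le y(B_1)=\dots=y(B_k)\le r+1\big\}.$$

By integrality, the vertices of $D$ are its 0-1 points, which we regard as subsets of $B$. A *lower* vertex has $r$ arcs in every bundle and an *upper* vertex has $r+1$. The number of vertices is

$$\nu=2\binom nr^k .$$

Complementation $Y\mapsto B\setminus Y$ is a central symmetry of $D$.

**Example.** Let $k=2$, and take distinct arcs $u,u'\in B_1$ and $v,v'\in B_2$. Among the flows on the three paths $uv$, $u'v'$, $u'v$, both $uv+u'v'$ and $u'v$ are maximal. This is the obstruction of [1], so the path flows do not form a polymatroid.

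Nevertheless there is an explanation of size $2n$. Consider the matroid on $B$ whose independent sets have at most $r+1$ arcs in each bundle and at most $n$ arcs in all. Its bases $J$ correspond to the vertices $(J\cap B_1)\cup(B_2\setminus J)$ of $D$. Give weight $c_e-c_g$ to $e\in B_1$ and weight $-c_e$ to $e\in B_2$. The cost of the corresponding maximum flow is the weight of $J$ plus a fixed linear function of $c$. Adding $\sum_{e\in E}c_e$ to all weights makes them positive and only changes that linear function. Optimal flows are maximum flows (see the proof of Theorem 1), so (2) holds.

From now on let $k\ge3$. A *route* is a set $p$ with one arc from each bundle. We use two kinds of edges of $D$.

- A *step* joins a lower vertex $Y$ to $Y\cup p$, where $p$ is a route disjoint from $Y$.
- An *exchange* joins a vertex $Y$ to $Y-u+v$, where $u\in Y$ and $v\notin Y$ lie in the same bundle.

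Both are edges, since fixing all unchanged coordinates at their bounds leaves exactly the segment in question.

A *signing* is a map $\sigma:B\to\{1,0,-1\}$ which, in each bundle $B_i$, is $1$ on a set $B_i^+$ of $r$ arcs, $0$ on one arc $z_i$, and $-1$ on the set $B_i^-$ of the remaining $r$ arcs. Write $B^+=\bigcup_iB_i^+$ and $\sigma(Y)=\sum_{e\in Y}\sigma(e)$. A signing defines two objectives,

$$w_\sigma^-(e)=\sigma(e)-\frac1{2k},\qquad w_\sigma^+(e)=\sigma(e)+\frac1{2k}.$$

Adding a route $p$ changes $w_\sigma^\pm$ by $\sigma(p)\pm\frac12$. Every vertex satisfies $\sigma(Y)\le kr$, and $B^+$ is the only lower vertex with equality. Hence $B^+$ is the unique maximizer of $w_\sigma^-$, and by symmetry $B\setminus B^+$ is the unique minimizer. Since $w_\sigma^+=-w_{-\sigma}^-$, all these objectives are regular.

A function following $w_\sigma^-$ satisfies conditions (i) and (ii) below. The lemma shows that it cannot also satisfy (iii).

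**Lemma 3.** *Let $\sigma$ be a signing, let $h\in B_1^-$, and let $\varphi$ be a function on the vertices of $D$. Suppose that for every step $(Y,Y\cup p)$*

(i) *$\varphi(Y)\le\varphi(Y\cup p)$ if $\sigma(p)\ge1$,*

(ii) *$\varphi(Y)\ge\varphi(Y\cup p)$ if $\sigma(p)\le0$,*

(iii) *$\varphi(Y)\le\varphi(Y\cup p)$ if $h\in p$ and $\sigma(p)\ge-1$.*

*Then $\varphi(B^+)\le\varphi(B\setminus B^+)$. The same holds if the value $\sigma(z_1)$ is changed from $0$ to $-1$, all sets being kept as they are.*

**Proof.** Let $\langle u,v,\dots\rangle$ denote the route made of the listed arcs and the arcs $z_i$ of the other bundles. By (ii) and (iii), adding or removing a route $p\ni h$ with $\sigma(p)\in\{-1,0\}$ leaves $\varphi$ unchanged. Call a lower vertex *clear* if it contains none of $h,z_2,\dots,z_k$.

We first show that, on clear vertices, $\varphi(Y)$ depends only on $Y\cap B_1$. Let $Y$ be clear and let $u\in Y\cap B_i^+$ for some $i\ge2$. Then there is an arc $v\in B_i^-\setminus Y$. As $k\ge3$, we can choose $j\notin\{1,i\}$ and $q\in B_j^+$. Perform four steps as follows.

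*Case 1: $q\in Y$.* Add $\langle h\rangle$ and remove $\langle h,q\rangle$, reaching $Y-q+z_j$. Then add $\langle h,q,v\rangle$ and remove $\langle h,u\rangle$.

*Case 2: $q\notin Y$.* Add $\langle h\rangle$ and remove $\langle h,u\rangle$, reaching $Y-u+z_i$. Then add $\langle h,q,v\rangle$ and remove $\langle h,q\rangle$.

In both cases the routes have the values $-1,0,-1,0$, and we end at the clear vertex $Y-u+v$. So $\varphi(Y)=\varphi(Y-u+v)$. Repeating this gives

$$\varphi(Y)=\psi(Y\cap B_1),\qquad\text{where }\ \psi(S)=\varphi(S\cup B_2^-\cup\dots\cup B_k^-). \tag{5}$$

Next we change the first bundle. Put $T=B_1^--h+z_1$, so that $B_1-h$ is the disjoint union of the $r$-sets $B_1^+$ and $T$. Let $S\ne T$ be an $r$-subset of $B_1-h$. Choose $u\in S\cap B_1^+$ and $v\in T\setminus S$. For $i=2,3$ choose $u_i\in B_i^+$ and $v_i\in B_i^-$.

Starting at $S\cup B_2^-\cup\dots\cup B_k^-$, add $\langle v,u_2,u_3\rangle$ and then remove $\langle u,v_2,v_3\rangle$. The first route has value at least $1$ for either value of $\sigma(z_1)$, and the second has value $-1$. We end at a clear vertex, so (i), (ii) and (5) give $\psi(S)\le\psi(S-u+v)$. After $r$ such rounds we have

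$$\varphi(B^+)=\psi(B_1^+)\le\psi(T).$$

Finally, adding $\langle h\rangle$ to $T\cup B_2^-\cup\dots\cup B_k^-$ produces $B\setminus B^+$ and leaves $\varphi$ unchanged. $\square$

**Lemma 4.** *Let $\sigma,\sigma'$ be signings and let $\varepsilon,\varepsilon'\in\{+,-\}$. Suppose that*

(a) *in some bundle, $\sigma$ and $\sigma'$ have different sets of positive arcs and also different sets of negative arcs, or*

(b) *$\sigma\ne\sigma'$ and $\varepsilon\ne\varepsilon'$.*

*Then no function follows both $w_\sigma^\varepsilon$ and $w_{\sigma'}^{\varepsilon'}$.*

**Proof.** Suppose that $\varphi$ follows both. We make two observations.

First, if $\varphi$ follows $w$, then $Y\mapsto\varphi(B\setminus Y)$ follows $-w$. We may therefore reverse the signs of $\sigma,\sigma',\varepsilon,\varepsilon'$ simultaneously.

Second, call two arcs of one bundle *inverted* if $\sigma$ and $\sigma'$ order them strictly and in opposite ways. Applying (3) to exchanges, once for each objective, shows that $\varphi$ is invariant under the transposition of any inverted pair.

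*Case 1:* (a) *holds.* We may assume that $\varepsilon=-$ and that the bundle is $B_1$. Choose $u,h\in B_1$ with

$$\sigma(u)=1,\quad\sigma'(u)\le0,\qquad\sigma(h)=-1,\quad\sigma'(h)\ge0.$$

Since $\sigma'$ has only one zero in $B_1$, the arcs $u$ and $h$ are inverted. Their transposition takes a step whose route contains $h$ and has value at least $-1$ to a step whose route has value at least $1$. Thus condition (iii) of Lemma 3 follows from (i), and the lemma contradicts (4).

*Case 2:* (b) *holds and* (a) *does not.* In each bundle the two signings either agree or differ by transposing the zero arc with one other arc. Such a pair is inverted. So $\varphi$ is invariant under a product of transpositions that takes $\sigma'$ to $\sigma$. This product is a symmetry of $D$, and therefore $\varphi$ follows both $w_\sigma^-$ and $w_\sigma^+$. In particular (i) and (ii) hold, and adding a route with $\sigma(p)\ge0$ never decreases $\varphi$.

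Since $\sigma\ne\sigma'$, at least one transposition occurs, say that of $z_1$ and $h$. After reversing signs if necessary, $\sigma(h)=-1$. This transposition takes a route through $h$ of value at least $-1$ to a route of value at least $0$. Hence (iii) holds, and Lemma 3 again contradicts (4). $\square$

Combining the lemmas we obtain

**Theorem 1.** *Let $k\ge3$ and $r\ge1$. The minimum size of a polymatroid explanation of $G(k,r)$ is $2\binom{2r+1}{r}^k-1$. The minimum size of a bisubmodular explanation is $\binom{2r+1}{r}^k$.*

**Proof.** The inclusions between the $r$-subsets and the $(r+1)$-subsets of a bundle form a regular bipartite graph of degree $r+1\ge2$. By König's theorem it has two disjoint perfect matchings $\mu^-$ and $\mu^+$. Fix these for each bundle. A matched pair $(S,S+z)$ gives signs on the bundle: $1$ on $S$, $0$ on $z$, and $-1$ elsewhere.

We assign an objective to every vertex $X$ of $D$. If $X$ is lower, sign each $B_i$ by the pair of $\mu^-$ containing $X\cap B_i$, and take $w_\sigma^-$. If $X$ is upper, use $\mu^+$ and take $w_\sigma^+$.

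Two distinct vertices of the same kind use, in some bundle, distinct pairs of one matching. These pairs differ in their smaller sets and in their larger sets, so Lemma 4(a) applies. For a lower and an upper vertex, Lemma 4(b) applies because the matchings are disjoint. Thus no function follows two of our $\nu$ objectives. Since $D$ is a linear image of $Q^*$, Lemmas 1 and 2 give $N+1\ge\nu$ for polymatroids and $2N\ge\nu$ for bisubmodular polytopes.

Conversely, a flow of value less than $r+1$ leaves an unsaturated arc in every bundle, so it can be increased along a path. For $c>0$ the optimum is therefore attained at one of the vertices $y^1,\dots,y^\nu$ of $Q^*$. Take $a=y^\nu$, let $A$ have the rows $y^j-a$ for $j<\nu$, and let $F=\{x\ge0\mid\sum_jx_j\le1\}$. This is a polymatroid explanation of size $\nu-1$.

For a bisubmodular explanation of size $\nu/2$, let $a$ be the centre of symmetry of $Q^*$. Take one row $y^j-a$ from each opposite pair of vertices, and let $F=\{x\mid\sum_j|x_j|\le1\}$. $\square$

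For instance, $G(2,3)$ has an explanation with 14 elements. With one more bundle we get $G(3,3)$, which has 23 arcs and 344 paths and needs a polymatroid on 85,749 elements.

The program (1) has one variable per path, so it is also natural to measure size in terms of $|P|$. Let $H(m)$ be the network obtained from $G(3,2)$ by multiplying all capacities by $m$ and then splitting each arc of the first bundle into $m$ parallel arcs of capacity 1. It has $125m+1$ paths.

**Theorem 2.** *Every polymatroid explanation of $H(m)$ has size at least $\exp(m/25)-1$, and every bisubmodular explanation has size at least $\frac12\exp(m/25)$. On the other hand, every series-parallel network has a polymatroid explanation of size less than $9^{|P|}$.*

**Proof.** Now $B_1$ has $5m$ arcs of capacity 1, while $B_2$ and $B_3$ have five arcs of capacity $m$ each. The restrictions of the maximum flows to the bundles form the polytope

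$$D_m=\{y\mid 0\le y\le b,\ \ 2m\le y(B_1)=y(B_2)=y(B_3)\le3m\},$$

which is symmetric under $y\mapsto b-y$.

Let $\mathscr S$ be a maximal family of $2m$-subsets of $B_1$ whose pairwise intersections have fewer than $m$ elements. By Hoeffding's inequality [9], the fraction of marked items among $d$ draws without replacement exceeds its mean by at least $\delta$ with probability at most $\exp(-2d\delta^2)$. Take $d=2m$ and $\delta=\frac12-\frac25$. Then a random $2m$-subset meets a fixed one in at least $m$ elements with probability at most $\exp(-m/25)$. By maximality, $|\mathscr S|\ge\exp(m/25)$.

Fix the signs $1,1,0,-1,-1$ on $B_2$ and on $B_3$. For $S\in\mathscr S$, extend them to $\sigma_S$ by putting $1$ on $S$ and $-1$ on $B_1\setminus S$. Let $w_S(e)=\sigma_S(e)-\frac16$. On $D_m$ we have

$$w_S\cdot y=\sigma_S\cdot y-\tfrac12y(B_1)\le6m-m,$$

with equality exactly when the positive arcs are saturated and all others are empty. By symmetry $w_S$ is regular.

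Suppose that $\varphi$ follows $w_S$ and $w_{S'}$ with $S\ne S'$. Divide $B_1$ into five blocks of $m$ arcs, so that two blocks form $S$ and a third block $h$ lies in $S'\setminus S$. Call one of the remaining blocks $z_1$. Regard each block as a single arc. The points of $D_m$ at which every block and every other arc is empty or saturated then form a copy of the vertex set of $D$ for $G(3,2)$. On this copy, $\sigma_S$ induces a signing $\sigma$ with $\sigma(z_1)$ changed to $-1$.

A step adding a route $p$ can be carried out in $m$ unit moves. Each move fills one arc of the block of $p$ and raises the flow on the other two arcs of $p$ by 1. Each move traverses an edge of $D_m$: all unchanged coordinates are at their bounds, and once they are fixed, the flow in $[0,1]$ on the arc being filled determines the other two.

Every such move changes $w_S$ by $\sigma(p)-\frac12$, which gives (i) and (ii) of Lemma 3. If $p$ uses the block $h$, the move changes $w_{S'}$ by $\sigma(p)+2-\frac12$, which gives (iii). The lemma now contradicts (4) for $w_S$. So no function follows two of the objectives $w_S$, and Lemmas 1 and 2 yield the lower bounds.

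For the upper bound, induction shows that a series-parallel graph is built with at most $|P|-1$ parallel compositions. Both parts of a series composition carry the same flow as the whole. Hence the arcs fall into at most $2|P|-1$ classes, on each of which every flow is constant. A vertex of $Q$ is determined by its tight constraints, that is, by whether the flow on each class is zero, equals the least capacity in the class, or lies strictly between. So $Q$ has fewer than $9^{|P|}$ vertices, and the simplex construction from Theorem 1 applies. $\square$

## 4. Differences of polymatroids

The exponential bounds disappear if one polymatroid program may be subtracted from another. Subtraction of this kind was proposed for extended formulations by Hertrich and Loho [8]. We use Edmonds' greedy theorem [5] in the following form (see also [7]). If $F\subset\mathbb R^P$ is the polymatroid of $\rho$ and all $c_p$ are positive, then

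$$\max_{x\in F}\sum_{p\in P}c_px_p=\int_0^\infty\rho(\{p\mid c_p>\theta\})\,d\theta. \tag{6}$$

**Theorem 3.** *For every series-parallel network there are polymatroids $F_1,F_2\subset\mathbb R^P$ such that for all $c>0$*

$$\operatorname{opt}(c)=\max_{x\in F_1}\sum_{p\in P}c_px_p-\max_{x\in F_2}\sum_{p\in P}c_px_p .$$

**Proof.** Let $|y|$ be the value of a flow $y$. By flow conservation, the support of an edge direction of $Q$ contains an undirected cycle or an undirected simple path from $s$ to $t$. The midpoint of the edge can be moved both ways along this cycle or path, so the edge is parallel to it. By induction on the compositions, every undirected simple path from $s$ to $t$ is directed. Thus every edge of $Q$ either keeps $|y|$ constant or is parallel to a path in $P$.

Put $f(c,\theta)=\max_{y\in Q}(c\cdot y-\theta|y|)$. For $S\subset P$ consider the convex set

$$U_S=\{(c,\theta)\mid c_p>\theta\text{ for } p\in S,\ \ c_p<\theta\text{ for } p\notin S\}.$$

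For $(c,\theta)\in U_S$ no edge of the optimal face is parallel to a path, so $|y|$ is constant on that face. A small change of $(c,\theta)$ replaces the optimal face by one of its faces. The value of an optimal flow is therefore locally constant, and hence equal to a constant $\gamma(S)$ throughout $U_S$. Put $\gamma(S)=0$ if $U_S$ is empty, and note that $\gamma(\emptyset)=0$.

For fixed $c$, the function $f$ is piecewise linear in $\theta$ and vanishes for large $\theta$. Apart from finitely many points its slope is $-\gamma(\{p\mid c_p>\theta\})$. Hence

$$\operatorname{opt}(c)=f(c,0)=\int_0^\infty\gamma(\{p\mid c_p>\theta\})\,d\theta .$$

It remains to write $\gamma$ as a difference of submodular functions in the usual way. Let $K=\max_S\gamma(S)$ and

$$\rho_2(S)=K\,|S|\,(2|P|-|S|),\qquad\rho_1=\rho_2+\gamma .$$

The first differences of $\rho_2$ are at least $K$, and its second differences equal $-2K$. Since $0\le\gamma\le K$, both $\rho_1$ and $\rho_2$ are nondecreasing and submodular. The claim follows from (6). $\square$

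## 5. Concluding remarks

The contrast found in [1] between trees and series-parallel networks does not come from the choice of path variables. A change of variables removes it for our networks with two bundles, but with three bundles no polymatroid is smaller than the list of extreme maximum flows.

The lower bounds use only the flows on the bundle arcs. They remain valid if arcs are subdivided, or if each bundle is replaced by a tree whose leaf arcs are the bundle arcs and whose other capacities are large.

Our results concern exact explanations with linear weights and no side constraints on $F$. Some restriction of the last kind is necessary, since $Q$ is a box intersected with the conservation equations. We have not determined how large approximate explanations must be, nor exactly which series-parallel networks have small ones.
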